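# Memory and sparse statistical recovery: A lower bound beyond $s^2$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass methods for $s$-sparse least-squares regression in $d$ dimensions attain squared error $O(s\log d/(\gamma^2T))$ after $T$ samples, where $\gamma$ bounds the eigenvalues of the design covariance from below. Statistical minimax bounds account for only one of the two factors $1/\gamma$. We prove that limited memory forces the other. If $d$ exceeds a large power of $s$ and $s^2/\gamma^2\le T\le\gamma^4s^{3-\epsilon}d/M$, then every one-pass algorithm with $M\ge d$ bits has error $\Omega(s\log d/(\gamma^2T))$ on some design with $\pm1$ entries. The bound is unconditional and allows unlimited computation. It holds past the sample size $s^2$ at which the evidence from sparse PCA ends, and the exponent $3$ is exact for our instances. We also show that detecting a sparse principal component of a correlation matrix takes $s^{3-\epsilon}$ samples in nearly linear memory, although $O(s^2\log d)$ suffice in polynomial time.

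## 1 Introduction

Stochastic approximation is attractive for high-dimensional regression because it reads each sample once and stores only a few vectors. Its guarantees depend on the sparsity $s$, the dimension $d$, the noise variance $\eta^2$, and a lower bound $\gamma$ on the eigenvalues of the design covariance. For covariates bounded by one, the RADAR algorithm of Agarwal, Negahban and Wainwright [1, Theorem 2] achieves
$$\|\widehat\theta-\theta^*\|_2^2=O\Big(\frac{\eta^2s\log d}{\gamma^2T}\Big)\tag{1}$$
once the sample size $T$ exceeds $s^2/\gamma^2$ by logarithmic factors. Later multi-stage methods [2, 8] shorten the initial phase, but they retain the factor $1/\gamma^2$.

The optimality of (1) is argued in [1] from statistical minimax bounds [13]. These settle the dependence on $s$, $d$ and $T$, but not on $\gamma$: at the same sample sizes, best subset selection has error $O(\eta^2s\log d/(\gamma T))$. Can a one-pass algorithm with a modest amount of memory do as well?

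We show that it cannot, in a polynomially wide part of the regime covered by [1]. There the rate (1) is optimal up to a universal constant, even among algorithms that use polynomially more memory than RADAR. The main difficulty is that this regime lies above $s^2$ samples. A sparse direction of small variance creates pairwise correlations of order at least $1/s$, and these are plainly visible in the empirical covariance. We must show that an algorithm fails to find them because it cannot retain the relevant data for long enough.

Earlier explanations of the dependence on $\gamma$ concern running time. Zhang et al. [16] prove a conditional lower bound for worst-case fixed designs and sparse outputs. Kelner et al. [9] and Buhai et al. [3] reduce from sparse PCA with a negative spike, giving evidence of hardness below $s^2$ samples. We borrow their idea of placing $\theta^*$ near a hidden sparse direction of small variance. Among memory lower bounds, those of Steinhardt and Duchi [15] for sparse regression and Garg et al. [7] for sparse PCA concern memory below $d$. Dagan and Shamir [5] treat correlations much weaker, relative to $d$, than ours. Superlinear memory bounds are known for sparse parities [10] and high-precision dense regression [14], and the recent paper [17] gives one-pass bounds for sparse non-Gaussian component analysis. To our knowledge, none of these yields the extra factor $1/\gamma$ above $s^2$ samples.

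Our proof regards half of the design as a pseudorandom generator that drives the other half. Replacing the summands of such a generator one at a time follows Meka and Zuckerman [12] and Chattopadhyay et al. [4]. The use of independent noise against read-once computation was suggested by the work of Forbes and Kelley [6]. Their results do not apply here, since our algorithms have far more memory than the generator has seed. The new ingredient is a recursion over time scales that needs only an information bound under truly random input.

## 2 Problem set-up and hard instances

### 2.1 Conditions

We observe i.i.d. samples $(x_t,y_t)$ from the model $y=\langle x,\theta^*\rangle+w$, where $w\sim\mathcal N(0,\eta^2)$ is independent of $x$.

**Assumption 1.** The covariates satisfy $\mathbb Ex=0$, $\|x\|_\infty\le1$ and $\mathbb Exx^T\succeq\gamma I$. The vector $\theta^*$ is $s$-sparse, and $\|\theta^*\|_1\le\eta\sqrt{\log d}$.

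A *one-pass algorithm with $M$ bits* has states $W_t\in\{0,1\}^M$. The state $W_t$ is an arbitrary randomized function of $(t,W_{t-1},x_t,y_t)$, and the output is a function of $W_T$. The algorithm knows all numerical parameters and may use a random seed free of charge.

### 2.2 A family of hard instances

We take $\eta=1$; the general case follows by rescaling $y$ and $\theta^*$. For $\gamma\le1/8$, set
$$k=\lfloor s/2\rfloor,\qquad N=\lfloor d/(2k)\rfloor,\qquad\rho=1-4\gamma,\qquad a^2=\frac{\log N}{512\gamma^2T}.$$
Arrange $2kN$ coordinates into a left and a right half, each with $k$ blocks of size $N$. The left secret $u$ consists of a position $u_l\in[N]$ and a sign $\sigma_l$ for each block $l$. The right secret is $v\in[N]^k$. On pairs of signs let $p_0(b,z)=(1+\rho bz)/4$, and put $\Psi(t)=\mathbb E_{p_0}e^{t(b-\rho z)}$. A sample is generated as follows.

1. Draw $y$ from the density proportional to $e^{-y^2/2}\Psi(ay)^k$.
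2. Draw $k$ independent pairs $(b_j,z_j)$ from $p_0(b,z)e^{ay(b-\rho z)}/\Psi(ay)$.
3. Put $b_j$ at position $v_j$ of right block $j$.
4. Shuffle $z_1,\dots,z_k$ by a fresh uniform permutation. Multiply the $l$th entry by $\sigma_l$ and put it at position $u_l$ of left block $l$.

We call these $2k$ coordinates *planted*. All others are independent uniform signs. The vector $\theta^*$ equals $a$ on the planted right coordinates, $-a\rho\sigma_l$ on the planted left coordinates, and zero elsewhere.

**Lemma 1.** *If $T\ge s^2/\gamma^2$, $\log d\le s^{1/4}$ and $s$ is large, these instances follow the linear model and satisfy Assumption 1. The density of $y$ is at most $(2\pi)^{-1/2}e^{-y^2/4}$.*

*Proof.* Given the pairs, $y$ is normal with variance one and mean $a\sum_j(b_j-\rho z_j)=\langle x,\theta^*\rangle$. We have $a\le\sqrt{\log d}/s$, so $\|\theta^*\|_1\le\sqrt{\log d}$ and $ka^2\le1/8$. Hoeffding's lemma gives $1\le\Psi(t)\le e^{2t^2}$, which yields the density bound. Symmetry under a global sign change gives $\mathbb Ex=0$.

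With probability at least $1/2$ we have $|ay|\le1/4$. The law of a pair is then at least $p_0/2$, so its covariance is at least $(1-\rho)I/2=2\gamma I$. Conditioning on $y$ and the permutation shows that $\mathbb Exx^T\succeq\gamma I$. ∎

## 3 Main results and their consequences

### 3.1 Main theorem and some remarks

**Theorem 1.** *There is a universal constant $c_0>0$ and, for each $\epsilon\in(0,1)$, a constant $C_\epsilon$ with the following property. Let $s\ge C_\epsilon$, $s^{C_\epsilon}\le d\le\exp(s^{1/4})$, $\gamma\le1/8$ and $M\ge d$, and suppose that*
$$\frac{s^2}{\gamma^2}\le T\le\gamma^4s^{3-\epsilon}\,\frac dM.\tag{2}$$
*Then for every one-pass algorithm with $M$ bits, there is an instance from Section 2.2 on which*
$$\|\widehat\theta-\theta^*\|_2^2\ge c_0\,\frac{\eta^2s\log d}{\gamma^2T}$$
*with probability at least $0.9$.*

Under Assumption 1, the guarantee (1) applies once $T\ge Cs^2\gamma^{-2}\log d\log T$. RADAR stores $O(d)$ numbers. Counting $O(\log d)$ bits for each, Theorem 1 shows that its error is optimal up to a constant from this point until $T$ reaches about $\gamma^4s^3$.

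The memory restriction is essential. For $T\ge Cs^2\gamma^{-2}\log d$, Hoeffding's inequality puts every entry of the empirical covariance within $\gamma/(4s)$ of its mean. The empirical quadratic form is then at least $\gamma/2$ on $2s$-sparse unit vectors. Best subset selection has in-sample prediction error $O(\eta^2s\log d/T)$ [13], and hence squared error $O(\eta^2s\log d/(\gamma T))$. For example, take $d$ a large power of $s$, $\gamma=s^{-1/7}$ and $T=s^{7/3}$. Every algorithm with $d\,\mathrm{polylog}(d)$ bits then loses a factor of order $s^{1/7}$.

### 3.2 Sharpness of the exponent

For our instances, the quantity $s^3d/M$ in (2) is the true threshold, up to the factor $\gamma^4s^{-\epsilon}$ and logarithms.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $s\ge C$, $s^C\le d\le\exp(s^{1/4})$, $s^{-1/6}\le\gamma\le1/8$ and $Cd\log d\le M\le sd$. If*
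$$\max\{s^2/\gamma^2,\;Cs^3d\log^2d/M\}\le T\le s^4,$$
*then some one-pass algorithm with $M$ bits recovers $\theta^*$ exactly, with probability at least $0.9$, on every instance from Section 2.2.*

### 3.3 A consequence for sparse principal components

Let $P_{u,v}$ be the law of $x$ in Section 2.2 with $a=0$ and $\rho=1/2$. Its covariance has unit diagonal. Its leading eigenvalue is $3/2$, with an $s$-sparse eigenvector. Thresholding the empirical covariance distinguishes $P_{u,v}$ from the uniform law on $\{\pm1\}^d$ in polynomial time with $O(s^2\log d)$ samples.

**Corollary 1.** *Let $s\ge C_\epsilon$, $d\ge s^{C_\epsilon}$ and $d\le M\le s^{1-\epsilon}d$, and draw $(u,v)$ uniformly. If $T\le s^{3-\epsilon}d/M$, no one-pass algorithm with $M$ bits distinguishes $P_{u,v}$ from the uniform law with advantage greater than $0.1$.*

## 4 Proofs of main results

Both lower bounds follow from one indistinguishability theorem. We state it first, together with three intermediate results whose proofs are in the appendices.

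### 4.1 Set-up and a general result

Let $\nu_1,\dots,\nu_T$ be laws on pairs of signs $(b,z)$, and let $\alpha\in(0,1)$. Assume that under each $\nu_t$ the sign $z$ is uniform, $\nu_t(b\mid z)\ge\alpha/2$, and the marginal $\mu_t$ of $b$ has both atoms at least $1/4$. A *column* is a sequence of signs indexed by time. Write $\mu=\bigotimes_t\mu_t$, and $\mu(f)$ for the mean of a function of a column.

The right data $X$ consist of independent columns $X_{j,i}\sim\mu$, for $j\in[k]$ and $i\in[R]$, independent of the secrets. The left data $A$ have $kN$ columns and are generated from *driving columns* $b_1,\dots,b_k$. At time $t$ we draw $z_{tj}\sim\nu_t(\cdot\mid b_{tj})$ independently, apply step 4 of Section 2.2, and fill the other left coordinates with uniform signs. The secret $u$ is always uniform.

For $v\in[R]^k$, the hybrid law $\mathbb P_j$, with expectation $\mathbb E_j$, is defined by
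$$b_l=X_{l,v_l}\quad(l\le j),\qquad b_l\sim\mu\ \text{ drawn afresh}\quad(l>j).$$
A *program* on a time interval is a one-pass algorithm with $M$ bits that reads the rows of $(A,X)$ in that interval from a fixed initial state. We write $W$ for its final state. Under $\mathbb P_0$ the matrix $A$ is uniform and independent of $(u,X)$, so all states are independent of $u$.

**Theorem 3.** *For each $\delta\in(0,1/4)$ there is a constant $C_\delta$ with the following property. Suppose that $k\ge C_\delta$, $R\ge k^{C_\delta}$ and*
$$1\le M/N\le\alpha^2k^{2-4\delta},\qquad TM/N\le\alpha^4k^{4-6\delta}.\tag{3}$$
*For uniform $v$ and every program on $[T]$, the laws of $(u,W)$ under $\mathbb P_k$ and $\mathbb P_0$ are within total variation distance $30k^{-\delta}$.*

In Sections 4.2 and 4.3 and the appendices we assume (3) and take $k$ large. Put $m_*=\lfloor\alpha^2k^{2-4\delta}\rfloor$.

### 4.2 Information within a single epoch

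Fix a program. For $J\subseteq[k]$, let $K_J(w)$ be the probability that $W=w$ given $(u,X,b_J)$, when the other driving columns are fresh. For fixed $X$ these laws all have the same support. For $j\in J$, define the likelihood ratio
$$\ell_{j,J}(x)=\frac{K_J(W)\big|_{b_j=x}}{K_{J\setminus j}(W)}.$$
This function of a column $x$ is determined by $(u,X,b_{J\setminus j},W)$, and $\mu(\ell_{j,J})=1$. Let
$$D(u)=I(b_k;W\mid X,b_1,\dots,b_{k-1})$$
be the mutual information, in nats, under $\mathbb P_0$ with $u$ fixed.

**Lemma 2.** *Every program on an interval of length at most $m_*$ satisfies*
$$\mathbb E_uD(u)\le\frac{9M}{N\alpha^2k^2},\qquad\mathbb P_u\big[D(u)>k^{-3\delta}\big]\le60e^{-\log^2k}.$$

To carry this bound to the other hybrids, we show that the likelihood ratios are too simple to tell a column of $X$ from a fresh one. For a class $\mathcal F$ of functions of a column, define
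$$\mathfrak R(\mathcal F)=\sup_{(x_i),\ \|c\|_2\le1}\ \mathbb E\sup_{f\in\mathcal F}\sum_i\xi_ic_if(x_i),$$
where the $\xi_i$ are independent uniform signs. Call a law $p$ on $[R]^k$ *$\tau$-spread* if $p(v_j\mid v_{<j})\le\tau$ for all $j$ and $v$. For $g\ge0$, put
$$\langle g\rangle_\tau=\mathbb E_u\sup_{p\ \tau\text{-spread}}\mathbb E_{v\sim p}\,g(u,v),$$
with an empty supremum equal to zero.

**Definition 1.** An interval is *$(L,\tau,\zeta)$-regular* if there is a convex class $\mathcal F\ni0$ of $[0,L]$-valued functions of a column on that interval such that:

- $\mathfrak R(\mathcal F)\sqrt\tau\le\zeta$;
- for every program on the interval, every $j$ and every $J\supseteq[j]$, one can choose $f_{j,J}\in\mathcal F$ as a function of $(u,X,b_{J\setminus j},W)$ so that $f_{j,J}\le\ell_{j,J}$ pointwise and $\langle e_{j,J}\rangle_\tau\le\zeta$, where
$$e_{j,J}(u,v)=1-\mathbb E_{j-1}[\mu(f_{j,J})\mid u,v].$$

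Let $\varphi(x,x')=(x-x')^2/(x+x')$, with $\varphi(0,0)=0$, and define
$$h_{j,J}(u,v)=\mathbb E_{j-1}\big[\mu(\varphi(\ell_{j,J},1))\mid u,v\big]\in[0,2].$$

**Lemma 3.** *On an $(L,\tau,\zeta)$-regular interval, every program satisfies $\langle(h_{j,J}-2D)_+\rangle_\tau=O(k\zeta)$ for all $j$ and $J\supseteq[j]$.*

Now split an interval into $n$ consecutive *epochs*. Let $W_r$ now denote the state after epoch $r$, and let $D_r$ be the quantity $D(u)$ for the program on epoch $r$ started from $W_{r-1}$. Set
$$\beta=\sup_{\text{programs}}\mathbb P_0\Big[\sum_{r=1}^nD_r>k^{-\delta}\Big].$$

**Proposition 1.** *Given constants $\kappa\ge1$, $L\ge2$ and $C$, there are constants $L'\ge L$ and $C'$, depending only on these and $\delta$, such that the following holds for large $k$. Suppose that $n\le k^4$ and every epoch is $(L,k^{-C},k^{-\kappa-15})$-regular. Then:*

*(a) the whole interval is $(L',k^{-C'},\beta+k^{-\kappa})$-regular;*

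*(b) if $R\ge k^{C'}$ and $v$ is uniform, the laws of $(u,W_n)$ under $\mathbb P_k$ and $\mathbb P_0$ are within distance $\beta+3/k$.*

Part (a) is where forgetting enters. Once several epochs have been merged, Lemmas 2 and 3 apply to the merged epoch and charge only for its final state.

### 4.3 Proof of Theorem 3

We claim that for all fixed $i\ge0$ and $\kappa\ge1$, there are constants $L,C$ such that every interval of length at most $\min\{\lceil k^\delta\rceil^i,m_*\}$ is $(L,k^{-C},k^{-\kappa})$-regular for large $k$.

For $i=0$, a column is a single sign, and $\mu(\ell_{j,J})=1$ implies $\ell_{j,J}\le4$. Take $f_{j,J}=\ell_{j,J}$ and let $\mathcal F$ contain all functions from $\{\pm1\}$ to $[0,4]$. Then $e_{j,J}=0$ and $\mathfrak R(\mathcal F)\le8$, so $C=2\kappa+1$ works.

For the inductive step, split the interval into at most $\lceil k^\delta\rceil$ epochs covered by the previous level, with exponent $\kappa+16$. Since $u$ is independent of $W_{r-1}$ under $\mathbb P_0$, the tail bound in Lemma 2 gives $\beta\le60ke^{-\log^2k}$. Proposition 1(a) with exponent $\kappa+1$ proves the claim.

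Take $i=\lceil2/\delta\rceil$ and $\kappa=16$, so that the claim covers all lengths up to $m_*$. Split $[T]$ into $n=\lceil T/m_*\rceil\le k^4$ such epochs. Markov's inequality, Lemma 2 and (3) give
$$\beta\le k^\delta\Big(1+\frac{2T}{\alpha^2k^{2-4\delta}}\Big)\frac{9M}{N\alpha^2k^2}\le27k^{-\delta}.$$
Proposition 1(b) completes the proof. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

Draw $(u,v)$ uniformly. Condition (2) implies $M\le\gamma^6s^{1-\epsilon}d$, and hence $\gamma\ge s^{-1/6}$. We modify the law of the data twice, each time by $o(1)$ in total variation as $s\to\infty$.

*Linearizing the tilt.* Replace the law in step 2 of Section 2.2 by
$$\nu_y(b,z)=p_0(b,z)\big(1+\psi(y)(b-\rho z)\big),\qquad\psi(y)=ay\,\mathbf 1\{|ay|\le1/4\}.$$
If $|ay|\le1/4$, the two densities relative to $p_0$ are at least $1/2$ and differ by $O(a^2y^2)$. Their squared Hellinger distance is therefore $O(a^4y^4)$, a bound that holds trivially for other $y$. Over all pairs and samples, the squared distance is at most
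$$O(Tka^4)=O\big(\log^2d/(\gamma^2s)\big)=o(1).$$
Under $\nu_y$ the sign $z$ is uniform, because $\mathbb E_{p_0}[b-\rho z\mid z]=0$. Moreover $\nu_y(b\mid z)\ge\gamma$, and $b$ has mean $\psi(y)(1-\rho^2)$. Given the labels, the laws $\nu_t=\nu_{y_t}$ thus satisfy the conditions of Section 4.1 with $\alpha=2\gamma$.

*Adding decoys.* By Lemma 1 we have $\mathbb Ey^2<3$ and $\mathbb Ey^4=O(1)$, so $\sum_ty_t^2\le4T$ with probability $1-o(1)$. Fix such labels. Then
$$1+\chi^2(\mu\,\|\,\text{uniform})\le\exp\Big(64\gamma^2a^2\sum_ty_t^2\Big)\le\sqrt N.$$
Suppose we replace a random one of at least $N/2$ uniform columns by an independent draw from $\mu$. The resulting mixture has $\chi^2$-divergence at most $2/\sqrt N$ from the original law. Do this $R-1$ times in each right block, among the unplanted columns not yet replaced, with $R=\lfloor N^{1/8}\rfloor$. The total change is $O(kRN^{-1/4})=o(1)$.

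*Applying Theorem 3.* Each right block now has a uniformly random set of $R$ independent columns with law $\mu$, and $v_j$ is uniform in that set. Condition on the labels, these sets, the remaining columns outside the left half, and the algorithm's seed. The algorithm becomes a program whose input has law $\mathbb P_k$.

Since $s\le3k$ and $d\le4kN$, condition (3) holds with $\delta=\epsilon/7$ for large $s$. Also $R\ge k^{C_\delta}$ if $C_\epsilon$ is large. By Theorem 3, up to an error $o(1)$ we may treat $\widehat\theta$ as independent of $u$.

Given $\widehat\theta$ and the positions $u_l$, at least one of the two values of $\sigma_l$ produces an error of at least $a\rho\ge a/2$ in the $l$th planted left coordinate. The signs are independent, so $\|\widehat\theta-\theta^*\|_2^2\ge ka^2/12$ with probability $1-o(1)$. This probability is an average over $(u,v)$, so some instance attains it. Substituting the value of $a$ proves Theorem 1.

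For Corollary 1, apply Theorem 3 directly with $\nu_t=p_0$, $\alpha=1/2$, $R=N$ and $\delta=\epsilon/7$. The samples have law $P_{u,v}$ under $\mathbb P_k$ and are uniform under $\mathbb P_0$. ∎

### 4.5 Proof of Theorem 2

Expanding the tilt in step 2 of Section 2.2 gives
$$\mathbb E[b\mid y]=ay(1-\rho^2)+O(a^2y^2),\quad\mathbb E[z\mid y]=O(a^2y^2),\quad\mathbb E[bz\mid y]=\rho+O(a|y|).$$
Here $a=o(\gamma)$ and $a^2=o(1/k)$, and $\mathbb E|y|$ is bounded below by Lemma 1. Hence a planted right coordinate has correlation at least $c_1\sqrt{\log N/T}$ with $\operatorname{sign}(y)$, and correlation $\sigma_l(\rho+o(1))/k$ with the $l$th planted left coordinate. Unplanted coordinates are independent of everything else. Let $m=\lceil C_1k^2\log d\rceil$ for a large constant $C_1$.

First, use $T/2$ samples to correlate $\operatorname{sign}(y)$ with the first right block. Keep the coordinates whose empirical correlation exceeds $(c_1/2)\sqrt{\log N/T}$. By the Hoeffding and Markov inequalities, with probability $1-o(1)$ the planted coordinate survives and at most $N^{1-c_2}\le d/m$ others do.

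Second, divide the first left block into groups of size at most $\lfloor M/(2m)\rfloor$. For each group in turn, store $m$ new samples of the group and the survivors. Look for a left-right pair with absolute empirical correlation above $1/(4k)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ exactly the planted pair is found. This takes $O(m+m^2N/M)=O(s^3d\log^2d/M)$ samples.

Finally, use $m$ more samples and at most $d$ counters to correlate each member of this pair with the opposite half. The same threshold identifies $(u,v)$, including the signs, and therefore $\theta^*$. ∎

## 5 Discussion

We have shown that the factor $1/\gamma^2$ in the rate of [1], which is not a statistical necessity, is forced on algorithms with limited memory at sample sizes where that rate was proved. Several questions remain. The power $\gamma^4$ in (2) comes from Lemma 2 and may be improvable, and the dimension must be a large power of $s$. We treat only one pass. Finally, our lower bound says nothing once $T$ exceeds $s^3d/M$, and Theorem 2 shows that going substantially further would require different instances.

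## Appendix A. Proof of Lemma 2

Fix $u$ and generate $\mathbb P_0$ in reverse. Draw $A$ uniformly, and let $\bar A_{tl}$ be its entry in row $t$ at position $u_l$ of block $l$. Draw uniform permutations $\pi_t$ and set $z_{tj}=\sigma_{\pi_t(j)}\bar A_{t,\pi_t(j)}$. Then draw $b_{tj}$ from $\nu_t(\cdot\mid z_{tj})$. Since $\nu_t(b\mid z)\ge\alpha/2$, we can arrange that each $(t,j)$ is independently *erased* with probability $\alpha$, in which case $b_{tj}$ is a fresh uniform sign.

Let $E_t$ consist of $\pi_t(k)$ and of $\pi_t(j)$ for the erased $j<k$. Let $\mathcal O$ record $X$, the erasures among $j<k$, the values $\pi_t(j)$ for unerased $j<k$, and the entries $\bar A_{tl}$ with $l\notin E_t$. Given $(\mathcal O,A,W)$, the indices $\pi_t(k)$ are independent and uniform on the sets $E_t$.

The columns $b_1,\dots,b_{k-1}$ can be generated from $\mathcal O$, and $b_k$ from $(z_{tk})_t$. Put $\mathcal H_t=(W,\mathcal O,\bar A_{<t})$. Data processing, the chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
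$$D(u)\le\sum_tI(z_{tk};\mathcal H_t)\le\sum_t\mathbb E\Big(\frac1{|E_t|}\sum_{l\in E_t}\sigma_lm_{tl}\Big)^2,\qquad m_{tl}=\mathbb E[\bar A_{tl}\mid\mathcal H_t].$$
The joint law of $(A,W,\mathcal O)$ does not involve $\sigma$. Thus the right side is $\sigma^TG\sigma$ for a positive semidefinite matrix $G$ depending only on the positions $u_l$.

Given $(\mathcal O,\bar A_{<t})$, the entries $\bar A_{tl}$ with $l\in E_t$ are independent uniform signs. Pinsker's inequality and the chain rule therefore give
$$\sum_t\mathbb E\sum_{l\in E_t}m_{tl}^2\le2I(\bar A;W\mid\mathcal O)\le2I(\bar A;W\mid X).$$
Order the columns of $A$ block by block. Let $\iota_{l,i}$ be the mutual information between column $(l,i)$ and $W$, given $X$ and all earlier columns. These numbers lie in $[0,m_*]$ and sum to at most $M$. By independence of the columns, $I(\bar A;W\mid X)\le Y:=\sum_l\iota_{l,u_l}$.

A Chernoff bound gives $\mathbb P[|E_t|<\alpha k/2]\le e^{-\alpha k/8}$, and (3) gives $\alpha k\ge k^{2\delta}$. Hence
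$$\operatorname{tr}G\le\frac{8Y}{\alpha^2k^2}+m_*e^{-\alpha k/8}\le\frac{8Y+1}{\alpha^2k^2}.$$
Since $\mathbb EY\le M/N$, the first claim follows.

For the second claim, $Y$ is a sum of independent terms in $[0,m_*]$ with total mean at most $2m_*$, so $\mathbb Ee^{Y/m_*}\le e^4$. Jensen's inequality over the eigenvectors of $G$ and sub-Gaussianity of $\sigma$ give $\mathbb E_\sigma\exp(\sigma^TG\sigma/(4\operatorname{tr}G))\le\sqrt2$. Outside an event of probability $60e^{-\log^2k}$, we obtain $D(u)\le36k^{-4\delta}\log^4k\le k^{-3\delta}$. ∎

## Appendix B. Proof of Lemma 3

We use three standard facts about classes that contain $0$.

- **(R1)** Taking convex hulls preserves $\mathfrak R$, and $\mathfrak R$ is subadditive over unions.
- **(R2)** For independent $x_i\sim\mu$ and fixed weights $c$, symmetrization gives $\mathbb E\sup_{f\in\mathcal F}|\sum_ic_i(f(x_i)-\mu(f))|\le4\mathfrak R(\mathcal F)\|c\|_2$.
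- **(R3)** If $\phi$ is $\lambda$-Lipschitz in the Euclidean norm, the class $\{\phi(f_1,\dots,f_n):f_r\in\mathcal F_r\}$ has complexity at most $\sqrt2\lambda\sum_r\mathfrak R(\mathcal F_r)$. This follows from Maurer's vector contraction inequality [11].

Fix $u$ and a $\tau$-spread law $p$. Define
$$H=\sum_w\varphi\big(K_J(w),K_{J\setminus j}(w)\big),\qquad h^{(l)}=\mathbb E_l[H\mid u,v]\quad(0\le l<j).$$
By homogeneity of $\varphi$, we have $h^{(j-1)}=h_{j,J}$. The inequality $\varphi(x,x')\le2(\sqrt x-\sqrt{x'})^2$ bounds $H$ by twice the KL divergence. Thus
$$h^{(0)}\le2I(b_j;W\mid X,b_{J\setminus j})\le2D(u),$$
where the last step uses independence and symmetry of the driving columns under $\mathbb P_0$.

It remains to compare $h^{(l)}$ with $h^{(l-1)}$ for $1\le l<j$. Fix $v_{<l}$, write $p_i=p(i\mid v_{<l})$, and view $H$ as a function of $x=b_l$:
$$H(x)=\sum_w\varphi\big(K_{J\setminus l}(w)\,\ell_{l,J}(x),\ K_{J\setminus\{j,l\}}(w)\,\ell_{l,J\setminus j}(x)\big).$$
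The ratios here are taken at the state $w$. This random function does not depend on $v_l$. We have $h^{(l)}=\mathbb EH(X_{l,v_l})$ and $h^{(l-1)}=\mathbb E\mu(H)$.

Let $\widetilde H$ be obtained by replacing each ratio $\ell$ by its minorant $f$. The partial derivatives of $\varphi$ lie in $[-3,1]$, so $|H-\widetilde H|\le3\Delta$, where
$$\Delta=2-\sum_wK_{J\setminus l}(w)f_{l,J}-\sum_wK_{J\setminus\{j,l\}}(w)f_{l,J\setminus j}.$$
Note that $2-\Delta\in2\mathcal F$ and $\mathbb E\mu(\Delta)=e_{l,J}+e_{l,J\setminus j}$.

Since $\varphi$ is homogeneous and $\mathcal F$ is convex and contains $0$, the function $\widetilde H/2$ lies in the convex hull of $\{\varphi(f,f'):f,f'\in\mathcal F\}$. By (R1) and (R3), this class has complexity $O(\mathfrak R(\mathcal F))$. Apply (R2) to $\widetilde H$ with weights $\pm p_i$, where the deterministic signs are those of $\mathbb E[\widetilde H(X_{l,i})-\mu(\widetilde H)]$. Apply it also to $\Delta$ with weights $p_i$. Since $\sum_ip_i^2\le\tau$, we get
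$$\sum_ip_i\big|\mathbb EH(X_{l,i})-\mathbb E\mu(H)\big|\le6(e_{l,J}+e_{l,J\setminus j})+O(\zeta).$$
Average over $v_{<l}$, sum over $l$, take the supremum over $p$, and average over $u$. ∎

## Appendix C. Proof of Proposition 1

### C.1 Capped products

Put $\zeta=k^{-\kappa-15}$, $\tau=k^{-C}$ and $q=\lfloor\delta\log k/(2\log L)\rfloor$. For large $k$ we have $q\ge2$ and $q^2L^q\le k^\delta$. Choose a constant $L'\ge L$ with $(L')^{1-q}\le\zeta$.

Let $\chi$ equal $0$ on $[0,\zeta]$, equal $1$ on $[2\zeta,\infty)$, and be linear in between. Writing $\Pi_r=f_1\cdots f_r$, define $\phi_0=1$ and
$$\phi_r(f_1,\dots,f_r)=\frac{\Pi_r\,\chi(f_1)\cdots\chi(f_r)}{\max\{1,\Pi_1/L',\dots,\Pi_r/L'\}}.$$
Then $0\le\phi_r\le L'$. Also $\phi_r\le\phi_{r-1}f_r$, with equality unless $f_r<2\zeta$ or $\Pi_r>L'$. Therefore
$$0\le\phi_{r-1}f_r-\phi_r\le2\zeta\phi_{r-1}+\Pi_r\mathbf 1\{\Pi_r>L'\}\le2\zeta\phi_{r-1}+\zeta\Pi_r^q.\tag{4}$$

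The function $\phi_r$ is continuous and vanishes unless all its arguments exceed $\zeta$. In that region, the capped product without the factors $\chi$ is at most $L'$, and its logarithm is $1$-Lipschitz in each $\log f_i$. So $\phi_r$ is $(2L'/\zeta)$-Lipschitz in each argument.

Let $\mathcal F_r$ be the class of epoch $r$. Let $\mathcal F'$ be the convex hull of all $\phi_r(f_1,\dots,f_r)$ with $1\le r\le n$ and $f_i\in\mathcal F_i$. By (R1) and (R3), $\mathfrak R(\mathcal F')\le3L'n^3/\sqrt\tau$. We can thus choose $\tau'=k^{-C'}$ so that
$$\mathfrak R(\mathcal F')\sqrt{\tau'}\le\zeta,\qquad(L'+1)\tau'\le\tau.$$

### C.2 Survival weights

Fix a program, an index $j$ and a set $J\supseteq[j]$. For each $u$, fix a $\tau'$-spread law $p(\cdot\mid u)$ for $v$. For $0\le l\le j$ put $J_l=[l]\cup(J\setminus[j])$. Let $\mathcal G_r$ record $u$, the states $W_1,\dots,W_r$, and the entries of $X$ and $b_{J\setminus[j]}$ in the first $r$ epochs.

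Write $\ell_{l,r}$ and $f_{l,r}$ for the ratio and its minorant with indices $(l,J_l)$, for the program on epoch $r$ started from $W_{r-1}$. They are evaluated with $b_{l'}=X_{l',v_{l'}}$ for $l'<l$. Set
$$\Lambda_{l,r}=\ell_{l,1}\cdots\ell_{l,r},\qquad F_{l,r}=\phi_r(f_{l,1},\dots,f_{l,r}).$$
Both are functions of a column, determined by $(\mathcal G_r,v_{<l})$. They satisfy $F_{l,r}\le\Lambda_{l,r}$ and $\mu(\Lambda_{l,r})=1$. By the Markov property, the density of $\mathbb P_l$ relative to $\mathbb P_{l-1}$ on $(\mathcal G_r,v)$ is $\Lambda_{l,r}(X_{l,v_l})$. Define
$$S_{l,r}=\mathbf 1\Big\{\sum_{r'\le r}D_{r'}\le k^{-\delta}\Big\}\prod_{l'\le l}\frac{F_{l',r}}{\Lambda_{l',r}}(X_{l',v_{l'}}).$$
These weights lie in $[0,1]$ and are nonincreasing in $r$.

The law of $(u,v,X)$ is the same in every hybrid. Under each of them, (R2) gives
$$\mathbb E\sup_{F\in\mathcal F'}\Big|\sum_ip(i\mid u,v_{<l})F(X_{l,i})-\mu(F)\Big|\le4\zeta.\tag{5}$$

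We next show that, after weighting, $v$ remains spread. Let $g=g(u,v,W_r)$ take values in $[0,2]$. Let $g^*(u,w)$ be the supremum of $\mathbb E_{v\sim p'}g(u,v,w)$ over $\tau$-spread laws $p'$. We claim that
$$\mathbb E_l[S_{l,r}\,g]\le(1+2/k)\,\mathbb E_0\,g^*(u,W_r)+8k^3\zeta.\tag{6}$$
This is immediate for $r=0$. For $r\ge1$, let $\mathcal E$ be the event that
$$\sum_ip(i\mid u,v_{<l'})F_{l',r}(X_{l',i})\le1+k^{-2}\qquad\text{for all }l'\le l.$$
By (5) and Markov's inequality, its complement contributes at most $8k^3\zeta$. A change of measure bounds the remaining contribution by
$$\mathbb E_0\Big[\mathbf 1_{\mathcal E}\,g\prod_{l'\le l}F_{l',r}(X_{l',v_{l'}})\Big].$$

Condition on $\mathcal G_r$. Under $\mathbb P_0$, the conditional law of $v$ is $p(\cdot\mid u)$. At each prefix $v_{<l'}$ with $l'\le l$ that satisfies its inequality in $\mathcal E$, divide the summands by $1+k^{-2}$. Complete them to a probability vector by adding a multiple of $p(\cdot\mid u,v_{<l'})$. At all other prefixes keep the conditional law of $p$. This defines a $\tau$-spread law $p'$. On $\mathcal E$, the weight of $v$ is at most $(1+k^{-2})^kp'(v)$, which proves (6).

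### C.3 The surviving mass

Fix $1\le l\le j$ and drop the index $l$ from $f_{l,r}$ and $F_{l,r}$. Let $e_r$ and $h_r$ denote $e_{l,J_l}$ and $h_{l,J_l}$ for epoch $r$ started from $W_{r-1}$. Under $\mathbb P_0$, the secret $u$ is independent of $W_{r-1}$. Regularity, Lemma 3 and (6) therefore yield
$$\mathbb E_{l-1}[S_{l-1,r-1}\,e_r]=O(k^3\zeta),\qquad\mathbb E_{l-1}[S_{l-1,r-1}(h_r-2D_r)_+]=O(k^3\zeta).\tag{7}$$
Since $\mu$ is a product over epochs and $\mu(F_r)\le1$, summing (4) gives
$$1-\mu(F_n)\le\sum_{r=1}^n\Big[1-\mu(f_r)+2\zeta+\zeta\prod_{r'\le r}\mu(f_{r'}^q)\Big].\tag{8}$$

To control the products, we use
$$\min(x,L)^q\le1+q(x-1)+q^2L^q\varphi(x,1)\qquad(x\ge0).$$
For $x\le L$ this follows from Taylor's theorem, and for $x\ge L$ the right side is increasing. Hence
$$\mathbb E_{l-1}[\mu(f_r^q)\mid\mathcal G_{r-1},v]\le1+k^\delta h_r,$$
so $\prod_{r'\le r}\mu(f_{r'}^q)/(1+k^\delta h_{r'})$ is a supermartingale starting at one.

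Let $\mathcal B$ be the event that $h_r>2D_r+k^{-\delta}/n$ for some $r$. By (7) and monotonicity of the weights,
$$\mathbb E_{l-1}[S_{l-1,n}\mathbf 1_{\mathcal B}]=O(n^2k^{3+\delta}\zeta).$$
If $S_{l-1,n}>0$ and $\mathcal B$ fails, then $\sum_rh_r\le3k^{-\delta}$. Restricted to this event, each product in (8) has expectation at most $e^3$. The term $1-\mu(f_r)$ is nonnegative with conditional mean $e_r$, so it is controlled by (7). As $n\le k^4$, we conclude that
$$\mathbb E_{l-1}\big[S_{l-1,n}(1-\mu(F_{l,n}))\big]=O(k^{12}\zeta).\tag{9}$$

Under $\mathbb P_{l-1}$, the law of $v_l$ given $(\mathcal G_n,v_{<l})$ is $p(\cdot\mid u,v_{<l})$. A change of measure, followed by (5) and (9), gives
$$\mathbb E_lS_{l,n}=\mathbb E_{l-1}\big[S_{l-1,n}F_{l,n}(X_{l,v_l})\big]\ge\mathbb E_{l-1}S_{l-1,n}-O(k^{12}\zeta).$$
Since $\mathbb E_0S_{0,n}\ge1-\beta$, we obtain
$$\mathbb E_lS_{l,n}\ge1-\beta-O(k^{13}\zeta)\qquad(0\le l\le j).\tag{10}$$

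### C.4 Completing the proof

For part (a), average over the intermediate states. Define $f_{j,J}$ as the conditional expectation of $F_{j,n}$ given $(u,X,b_{J\setminus j},W_n)$, in the Markov chain with transition laws $K_{J\setminus j}$. This choice does not depend on $p$, and it belongs to the convex class $\mathcal F'$. The same conditional expectation of $\Lambda_{j,n}$ is the ratio $\ell_{j,J}$ for the whole interval, so $f_{j,J}\le\ell_{j,J}$. By (9) and (10),
$$\mathbb E_{j-1}\mu(f_{j,J})\ge\mathbb E_{j-1}\big[S_{j-1,n}\,\mu(F_{j,n})\big]\ge1-\beta-k^{-\kappa}.$$
The laws $p(\cdot\mid u)$ were arbitrary, so $\langle e_{j,J}\rangle_{\tau'}\le\beta+k^{-\kappa}$.

For part (b), take $j=k$, $J=[k]$ and $p$ uniform. For any event $E$ determined by $(u,W_n)$, inequalities (6) and (10) give
$$\mathbb P_k(E)\le1-\mathbb E_kS_{k,n}+\mathbb E_k[S_{k,n}\mathbf 1_E]\le\mathbb P_0(E)+\beta+3/k.\qquad∎$$
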